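\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{dsfont}
\usepackage{enumerate}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\ff}{{\mathbb F}}
\newcommand{\bG}{{\mathbb G}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Optimization under changes of regime without immersion:\\ the least favourable model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of the expected logarithm of terminal wealth in a Brownian market whose bounded coefficients change regime at random times. The intensity of the changes is known, bounded and bounded away from zero. Immersion is not assumed, so the changes may anticipate the Brownian motion. Among the models with this intensity which are absolutely continuous with respect to the immersed one, we prove that exactly one is least favourable. Its optimal strategy has the same expected utility in all these models, and the value of any model exceeds the minimum by a relative entropy. If the data are Lipschitz functionals of the Brownian path, then in the least favourable model the Brownian motion has a bounded drift in the enlarged filtration. For power utility with exponent in $(0,1)$ this last property can fail with constant coefficients. It holds again, for one change and deterministic coefficients in each regime, when the intensity is unknown too.
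\end{abstract}

\section{Introduction}

Portfolio problems with a default or a change of regime at a random time $\tau$ are usually posed in the progressive enlargement $\bG$ of a Brownian filtration $\ff$, under two hypotheses. The first gives the intensity of $\tau$. The second is immersion: the Brownian motion $B$ remains a Brownian motion in $\bG$. Iftimie, Jeanblanc, Lim and Nguyen \cite{IJLN} solve in this framework the investment and consumption problem in which the interest rate jumps at $\tau$. Immersion then means that the date of a monetary decision tells nothing about future stock returns, which is a strong requirement.

Without immersion, $B$ acquires in $\bG$ a drift $\mu$, the information drift. It is observed at the end of \cite{IJLN} that the method still works if $\mu$ is bounded, but that the authors have no condition on $\tau$ to ensure this. The same obstacle is noted in \cite{JMPR}. There is a second difficulty: the intensity no longer determines the model, see El Karoui \emph{et al.} \cite{EJJ} and Jeanblanc and Song \cite{JS}. The works which dispense with immersion, such as Jiao and Pham \cite{JP}, Choulli and Yansori \cite{CY}, Alharbi and Choulli \cite{AC} or Salmer\'on \emph{et al.} \cite{SDD}, therefore take the dependence between $B$ and $\tau$ as an input. So do the formulas of \cite{AIS,ADI}, which express an additional logarithmic utility as an entropy.

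A classical way to deal with an unknown model is to look for a least favourable one, see Schied \cite{Sch} and, for a strategy whose growth rate is the same in a whole class of models, Kardaras and Robertson \cite{KR}. In the worst-case approach of Korn and Wilmott \cite{KW}, extended to random coefficients by Desmettre \emph{et al.} \cite{DMMS}, the date of a crash is chosen by an opponent, but among stopping times, so that it does not anticipate the market. Unknown dependence with given marginal laws is treated by Glasserman and Yang \cite{GY} for a fixed payoff.\\

Here we keep the law of $B$ and the intensity, drop immersion, and ask what the investor can still guarantee. Coefficients are bounded, the intensity is bounded and bounded away from zero, and utility is derived from terminal wealth. We allow any number of changes, with random marks. The models are those which are absolutely continuous with respect to the immersed one; for one change, this covers every random time with the given intensity and an a.s.\ square integrable drift. For logarithmic utility we obtain the following results.
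\begin{itemize}
\item There is a unique least favourable model $\bP^*$. Its optimal strategy has the same expected utility in every model, and the value of a model $\bP$ is that of $\bP^*$ plus the entropy of $\bP$ relative to $\bP^*$ (Theorem \ref{saddle}).
\item If the data are Lipschitz functionals of the path of $B$, or of a diffusion with bounded Lipschitz coefficients, the information drift of $\bP^*$ is bounded (Theorem \ref{bounded}). No Markov property and no smallness is needed. Thus the assumption left open in \cite{IJLN} is automatically satisfied by the model which determines the guaranteed value.
\item If the data depend only on the regime, and the risk premium is not deterministic, the immersed model is never least favourable. When the regime moves the risk premium by at most $\Delta$, the gain from reacting to it is quadratic in the size of the move under immersion, but at most $\Delta^4T^2/64$ can be guaranteed without it (Theorem \ref{shrink}).
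\end{itemize}
The restriction to the logarithm in the second result is not technical. For the power utility of \cite{IJLN}, we give markets with constant coefficients in which no model with bounded drift is least favourable (Proposition \ref{nopower}). On the other hand, if the intensity is also unknown, then for one change, deterministic coefficients in each regime and every power utility, there is a least favourable time among \emph{all} random times whose drift is bounded (Theorem \ref{power}).

Our minimization over models is an entropic projection, and the entropy identity is of the Pythagorean type of Csisz\'ar \cite{Cs}. It is related to causal transport, which was connected with enlargement of filtrations in \cite{ABZ} and regularized by entropy, in discrete time, in \cite{EP}. The constraint that $B$ be Brownian in its own filtration is familiar from insider trading, see Back \cite{Ba} and, with quadratic penalties, \c{C}etin \cite{Ce}. Our work lies in two estimates, which bound the multiplier of the intensity constraint and then the drift. The second combines the resampling of a piece of the Brownian path, as in Geiss and Ylinen \cite{GeY}, with a symmetrized entropy argument of the kind used for stability in entropic transport \cite{EN}.\\

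Sections \ref{setup} and \ref{model} present the set up and the market. In Section \ref{dual} we construct the least favourable model by duality, and in Section \ref{drift} we bound its drift. Section \ref{primal} describes the optimal strategy, and Section \ref{powersec} deals with power utility.

\section{Set up}\label{setup}

Fix $T<\infty$ and a Polish space $E$. The space $\Omega$ is the product of the space of continuous real paths on $[0,T]$, with coordinate process $B$, and of the space of finite sequences $(\tau_n,e_n)$ with $0<\tau_1<\tau_2<\dots\le T$ and $e_n\in E$. These are the dates and the marks of the changes of regime, and $N:=\sum_n\delta_{(\tau_n,e_n)}$. The filtration $\ff$ is generated by $B$, and $\bG$ by $B$ and $N$.

Let $m_t(de)$ be a kernel with $m_t(E)\le1$, predictable with respect to $N$ alone. Under the probability $\bP^\perp$, $B$ is a Brownian motion and $N$ is an independent point process with intensity $m$. The filtrations are augmented in the usual way. The intensity known to the investor is $\lambda_t(e)m_t(de)$, where
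\begin{itemize}
\item[{\bf (H1)}] $\lambda$ is $\bG$-predictable, and $\lambda$ and $1/\lambda$ are bounded.
\end{itemize}
We speak of \emph{one change} when $E$ is a point and $m_t=\1_{t\le\tau}$, with $\tau:=\tau_1$ (and $\tau=\infty$ if the sequence is empty). Then $\bG$ is the progressive enlargement of $\ff$ by $\tau$.

Set $M(dt,de):=N(dt,de)-\lambda_t(e)m_t(de)dt$, write $\gamma\star M_t$ for the integral of $\gamma$ against $M$ over $[0,t]\times E$, and define
$$
\ell_t:=\int_0^t\!\!\int_E\ln\lambda\,dN-\int_0^t\!\!\int_E(\lambda_u(e)-1)\,m_u(de)du\;,\qquad d\bP^0:=e^{\ell_T}d\bP^\perp\;.
$$
The probability $\bP^0$ is the \emph{immersed model}. Under it, $B$ is a $\bG$-Brownian motion and $N$ has intensity $\lambda m$, even conditionally on the whole path of $B$. Hence, for bounded predictable $\gamma$, for $\F_T$-measurable $f\ge0$ and for $\G_t$-measurable $g\ge0$,
\begin{gather}
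\bE^0[\gamma\star M_T-\gamma\star M_t\,|\,\F_T\vee\G_t]=0\;,\label{cox}\\
\bE^0[f|\G_t]=\bE^0[f|\F_t]\;,\qquad \bE^0[g|\F_T]=\bE^0[g|\F_t]\;.\label{imm}
\end{gather}
The number of changes in $(t,T]$ has bounded exponential moments of every order given $\G_t$. Every $(\bP^0,\bG)$-martingale is the sum of a constant and of integrals against $B$ and $M$, since this representation holds under $\bP^\perp$ and is preserved by an equivalent change of measure \cite[Chapter III]{JSh}.

\begin{Definition}
The set $\cP$ of models consists of the probabilities $\bP\ll\bP^0$ under which $B$ is an $\ff$-Brownian motion and $N$ has the $\bG$-intensity $\lambda m$.
\end{Definition}

All models agree on $\F_T$, where we simply write $\bE$. For one change, absolute continuity is the density hypothesis of \cite{EJJ} on $[0,T]$. The next lemma shows that it excludes no model of interest.

\begin{Lemma}\label{ac}
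On any probability space, let $B$ be a Brownian motion and $\tau>0$ a random time with intensity $\lambda_t\1_{t\le\tau}$ in the progressive enlargement $\bG$. If $B=B^\bG+\int_0^\cdot\mu_tdt$, where $B^\bG$ is a $\bG$-Brownian motion and $\int_0^T\mu_t^2dt<\infty$ a.s., then the law of $(B,\tau)$ on $[0,T]$ belongs to $\cP$.
\end{Lemma}

\begin{proof}
Let $D$ be the stochastic exponential of $-\int\mu\,dB^\bG$, and let $f_t:=\bE[f|\F_t]$ for a bounded $\F_T$-measurable $f\ge0$. Since $(f_t)$ is an integral against $B$, the product $D_tf_t$ is a continuous non-negative $\bG$-local martingale. For a Borel set $I\subset[0,T]$ we get
$$
\bE[D_Tf\1_{\tau\in I}]\le\bE[D_\tau f_\tau\1_{\tau\in I}]=\bE\int_ID_tf_t\lambda_t\1_{t\le\tau}\,dt\le C\,\mathrm{Leb}(I)\,\bE[f]\;.
$$
As $D_T>0$, the law of $(B,\tau)$ on $\{\tau\le T\}$ is absolutely continuous with respect to the product of Wiener and Lebesgue measures. On $\{\tau>T\}$ absolute continuity is clear.
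\end{proof}

If $B$ has no such decomposition, the logarithmic value of the market below is infinite, already with simple strategies \cite{AI}. Such a time cannot be least favourable.

\section{Model}\label{model}

The savings account and the stock satisfy $dS^0_t=r_tS^0_tdt$ and $dS_t=S_t(\nu_tdt+\sigma_tdB_t)$, and $\theta:=(\nu-r)/\sigma$ is the risk premium. We assume throughout
\begin{itemize}
\item[{\bf (H2)}] $r$, $\nu$, $\sigma$ and $1/\sigma$ are bounded and $\bG$-predictable.
\end{itemize}
In \cite{IJLN} only $r$ depends on the regime. The law of the stock is then the same in all models. The following hypothesis is used only in Section \ref{drift}.
\begin{itemize}
\item[{\bf (H3)}] $r_t$, $\theta_t$ and $\lambda_t(e)$ are functions of the past of $N$ and of $(\Xi_u)_{u\le t}$, Lipschitz in this path for the supremum norm, uniformly in the other variables. Here $\Xi$ solves a finite-dimensional equation $d\Xi_t=b(t,\Xi_t)dt+c(t,\Xi_t)dB_t$ with $b$ and $c$ bounded and uniformly Lipschitz in space; for instance $\Xi=B$.
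\end{itemize}

\begin{Definition}
A strategy is a $\bG$-predictable process $\pi$, the fraction of wealth held in the stock. It is admissible in the model $\bP$ if $\int_0^T\pi_t^2dt<\infty$, $\bP$-a.s. The strategies admissible in $\bP^0$, hence in all models, form the set $\A$.
\end{Definition}

With initial wealth $1$, the wealth is given by
$$
\ln X^\pi_t=\int_0^t\sigma_u\pi_u\,dB_u+\int_0^t\Big(r_u+\sigma_u\pi_u\theta_u-\frac12\sigma_u^2\pi_u^2\Big)du\;.
$$
The value of a model is $V(\bP):=\sup_\pi\bE^\bP[\ln X_T^\pi]$, an expectation being $-\infty$ when the negative part is not integrable. We study
\begin{equation}\label{pb}
\sup_{\pi\in\A}\ \inf_{\bP\in\cP}\bE^\bP[\ln X^\pi_T]\qquad\text{and}\qquad\inf_{\bP\in\cP}V(\bP)\;.
\end{equation}
A model which attains the last infimum is called \emph{least favourable}. We shall use the logarithm of the optimal wealth of the immersed model,
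\begin{equation}\label{L}
L_t:=\int_0^t\theta_u\,dB_u+\int_0^t\Big(r_u+\frac12\theta_u^2\Big)du\;.
\end{equation}

\section{Dual approach}\label{dual}

\subsection{Characterization of the set of models}

Let $\bP\ll\bP^0$ have the density process $\rho=1+\int\zeta\,dB+\chi\star M$. By Girsanov's theorem, the intensity of $N$ under $\bP$ is $(1+\chi/\rho_-)\lambda m$, and $B-\int\mu_tdt$ is a $(\bP,\bG)$-Brownian motion, where $\mu:=\zeta/\rho_-$. Since $\chi=0$ on $\{\rho_-=0\}$, we obtain the following.

\begin{Lemma}\label{char}
The probability $\bP$ belongs to $\cP$ if and only if $\rho$ is continuous and $\bE^0[\rho_T|\F_T]=1$.
\end{Lemma}

We call $\mu$ the drift of the model. For $\bP\in\cP$, the strategy $\sigma\pi=\theta+\mu$ has wealth $\rho e^L$, and every other wealth divided by this one is a positive $\bP$-local martingale. This gives the classical formula
\begin{equation}\label{value}
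V(\bP)=\bE^\bP[\ln\rho_T+L_T]=\bE^\bP\int_0^T\Big(r_t+\frac12(\theta_t+\mu_t)^2\Big)dt\ \in(-\infty,\infty]\;.
\end{equation}

\subsection{Dual optimization problem}

The two constraints which define $\cP$ are linear. We attach to the intensity constraint a multiplier $\gamma$, in the set $\Gamma_K$ of predictable functions bounded by $K$. The constraint on the law of $B$ is met by a normalization. This leads to
\begin{equation}\label{dualpb}
\inf_{\gamma\in\Gamma_K}\bE[\ln Z^\gamma]\;,\qquad Z^\gamma:=\bE^0\big[\exp(\gamma\star M_T-L_T)\,\big|\,\F_T\big]\;.
\end{equation}
By Jensen's inequality and \eqref{cox}, $\ln Z^\gamma\ge-\bE^0[L_T|\F_T]$. Hence $Z^\gamma$ has moments of all real orders.

\begin{Lemma}\label{foc}
Problem \eqref{dualpb} has a solution $\gamma$. Set $D_t:=\exp(\gamma\star M_t-L_t)$, $Z:=Z^\gamma$ and $d\bP^*:=(D_T/Z)\,d\bP^0$, and let $\lambda^*m$ be the intensity of $N$ under $\bP^*$. Then, almost everywhere for $m_t(de)\,dt\,d\bP^0$,
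\begin{equation}\label{kkt}
\gamma=-K\ \text{ on }\{\lambda^*>\lambda\}\;,\qquad\gamma=K\ \text{ on }\{\lambda^*<\lambda\}\;.
\end{equation}
\end{Lemma}

\begin{proof}
The set $\Gamma_K$ is convex and weakly compact in $L^2(\lambda_t(e)m_t(de)\,dt\,d\bP^0)$. The criterion is convex by H\"older's inequality. It is lower semicontinuous by Fatou's lemma, because $\gamma\mapsto\gamma\star M_T$ is an isometry and $\ln Z^\gamma$ has a fixed integrable lower bound. So a minimizer exists. For $\tilde\gamma\in\Gamma_K$, the difference quotients in the direction $\tilde\gamma-\gamma$ are monotone by convexity, and their limit gives
$$
0\le\bE^*[(\tilde\gamma-\gamma)\star M_T]=\bE^*\int_0^T\!\!\int_E(\tilde\gamma-\gamma)(\lambda^*-\lambda)\,m_t(de)dt\;.
$$
The choice $\tilde\gamma=-K\,\mathrm{sgn}(\lambda^*-\lambda)$ proves \eqref{kkt}.
\end{proof}

\subsection{Solution of the dual problem}

We now show that the bound $K$ plays no role once it is large. We denote by $\rho$ the density process of $\bP^*$.

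\begin{Proposition}\label{exist}
There is a $K$, depending only on $T$ and on the bounds of $r$ and $\theta$, for which $\bP^*\in\cP$. Moreover, for every real $k$ there is a constant $C_k$ such that
\begin{equation}\label{RH}
\bE^0\big[(\rho_T/\rho_t)^k\,\big|\,\G_t\big]\le C_k\;,\qquad t\in[0,T]\;.
\end{equation}
\end{Proposition}

\begin{proof}
Fix $t$ and put
$$
f:=1/Z\;,\quad\|f\|_{k,t}:=\bE[f^k|\F_t]^{1/k}\;,\quad\Phi_t:=\rho_t/D_t\;,\quad d_t:=\bE^0[D_t|\F_t]=\bE^0[D_t|\F_T]\;.
$$
Let $\xi:=e^{L_t-L_T}$ and $\bar\xi:=\exp\bE^0[\ln\xi|\F_T\vee\G_t]$. By {\bf (H2)} and Jensen's inequality, every real power of $\xi$ or of $\bar\xi$ has a bounded conditional expectation given $\G_t$. In Steps 1 to 3 the constants do not depend on $K$.\\

\noindent{\bf Step 1.} \textit{Upper bound.} By \eqref{kkt} we have $\gamma(\lambda^*-\lambda)\le0$, so $\gamma\star M$ is a $\bP^*$-supermartingale. Bayes' rule and Jensen's inequality give
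$$
\bE^0[f\xi|\G_t]=\Phi_t\,\bE^*\big[e^{-(\gamma\star M_T-\gamma\star M_t)}\big|\G_t\big]\ge\Phi_t\;.
$$
By the Cauchy--Schwarz inequality and \eqref{imm}, $\Phi_t\le C\|f\|_{2,t}$.\\

\noindent{\bf Step 2.} \textit{Lower bound.} By Jensen's inequality and \eqref{cox},
\begin{equation}\label{jensen}
\bE^0[D_T/D_t\,|\,\F_T\vee\G_t]\ge\bar\xi\;.
\end{equation}
Therefore
$$
\Phi_t\ge\bE^0[f\bar\xi|\G_t]\ge\frac{\bE^0[f^{1/2}|\G_t]^2}{\bE^0[1/\bar\xi\,|\G_t]}\ge\frac1C\,\|f\|_{1/2,t}\;.
$$

\noindent{\bf Step 3.} \textit{Comparison of the two bounds.} By \eqref{jensen}, $Z\ge\bE^0[D_t\bar\xi|\F_T]$. The weight $D_t/d_t$ has conditional mean $1$ given $\F_T$, so for $k>0$
$$
(d_tf)^k\le\bE^0\big[(D_t/d_t)\,\bar\xi^{-k}\,\big|\,\F_T\big]\;,\qquad\text{whence}\qquad d_t\|f\|_{k,t}\le C_k\;.
$$
On the other hand, $\bE^0[\rho_T|\F_T]=1$ by construction, and Step 1 yields
$$
1=\bE^0[D_t\Phi_t|\F_t]\le C\,d_t\|f\|_{2,t}\;.
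$$
Thus $\|f\|_{4,t}\le C\|f\|_{2,t}$. H\"older's inequality $\|f\|_{2,t}\le\|f\|_{1/2,t}^{1/7}\|f\|_{4,t}^{6/7}$ then gives $\|f\|_{2,t}\le C\|f\|_{1/2,t}$. We have found a constant $C_0$ such that
\begin{equation}\label{comparable}
\big|\ln\Phi_t-\ln\|f\|_{2,t}\big|\le C_0\;,\qquad|\ln(d_t\Phi_t)|\le C_0\;.
\end{equation}

\noindent{\bf Step 4.} \textit{Conclusion.} The process $\|f\|_{2,t}^2$ is a positive $\ff$-martingale, hence continuous. By \eqref{comparable} the jumps of $\ln\Phi$ are bounded by $2C_0$. Take $K>2C_0$. The process $\rho$ can jump only at an atom $(t,e)$ of $N$, where
$$
\frac{\lambda_t^*(e)}{\lambda_t(e)}=\frac{\rho_t}{\rho_{t-}}=e^{\gamma_t(e)}\frac{\Phi_t}{\Phi_{t-}}\;.
$$
If the left side were larger than $1$, then $\gamma_t(e)=-K$ by \eqref{kkt} and the right side would be smaller than $1$. The opposite case is excluded in the same way. So $\rho$ is continuous, and $\bP^*\in\cP$ by Lemma \ref{char}.

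Finally, $\rho_T/\rho_t=(d_tf)(D_T/D_t)/(d_t\Phi_t)$. The factor $D_T/D_t$ has bounded conditional moments of all real orders. The positive moments of $d_tf$ were bounded in Step 3, and the negative ones follow from $(Z/d_t)^k\le\bE^0[(D_t/d_t)(D_T/D_t)^k|\F_T]$, $k\ge1$. With \eqref{comparable} and \eqref{imm}, this proves \eqref{RH}.
\end{proof}

\subsection{A verification theorem}

We denote by $\Hh(\cdot|\cdot)$ the relative entropy.

\begin{Theorem}\label{saddle}
Assume {\bf (H1)} and {\bf (H2)}. There is a unique least favourable model $\bP^*$, and it is equivalent to $\bP^0$. Let $\mu^*$ be its drift and $\pi^*:=(\theta+\mu^*)/\sigma$.
\begin{enumerate}[(i)]
\item There are an integrable $\F_T$-measurable $\varphi$ and a bounded predictable $\gamma$ such that
\begin{equation}\label{gibbs}
\ln X_T^{\pi^*}=\ln\frac{d\bP^*}{d\bP^0}+L_T=\varphi+\gamma\star M_T\;.
\end{equation}
\item For every $\bP\in\cP$,
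$$
\bE^\bP[\ln X^{\pi^*}_T]=V(\bP^*)\qquad\text{and}\qquad V(\bP)=V(\bP^*)+\Hh(\bP|\bP^*)\;.
$$
\item Both quantities in \eqref{pb} equal $V(\bP^*)$, and $\pi^*$ is the unique strategy which attains the supremum.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $\bP^*$ from Proposition \ref{exist} and $\varphi:=-\ln Z$. Then \eqref{gibbs} holds. Under any $\bP\in\cP$ the law of $\varphi$ is the same and $\gamma\star M$ is a martingale, so $\bE^\bP[\ln X_T^{\pi^*}]=\bE[\varphi]$. By \eqref{value},
$$
V(\bP)=\bE^\bP\Big[\ln\frac{d\bP}{d\bP^*}+\ln X_T^{\pi^*}\Big]=\Hh(\bP|\bP^*)+\bE[\varphi]\;.
$$
This proves (ii), and shows that $\bP^*$ is the only minimizer of $V$. The strategy $\pi^*$ guarantees $V(\bP^*)$. A strategy which guarantees as much is optimal under $\bP^*$, and so coincides with $\pi^*$.
\end{proof}

\section{Boundedness of the information drift}\label{drift}

\begin{Theorem}\label{bounded}
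Assume {\bf (H1)}, {\bf (H2)} and {\bf (H3)}. Then $\mu^*$ and $\pi^*$ are bounded, $dt\otimes d\bP^0$-a.e., by a constant which depends only on $T$ and on the constants in these hypotheses.
\end{Theorem}

No regularity of $\varphi$ or $\gamma$ is known at this stage. We first prove that $\varphi$ depends little on each short piece of the Brownian path, by an estimate which averages over the past of the regime. We then turn this into an estimate which holds for each past.\\

Fix $s<t$ and put $\varepsilon:=t-s$. We enlarge the space by a Brownian motion independent of $(B,N)$, and keep the notation $\bP^\perp$ and $\bP^0$. Let $B'$ be the path which has the increments of this new Brownian motion on $[s,t]$ and those of $B$ elsewhere. For any functional $\psi$ of $(B,N)$, set $\psi':=\psi(B',N)$. This is well defined a.s., because $(B',N)$ and $(B,N)$ have the same law under $\bP^\perp$. Let $\bar\ff$ and $\bar\bG$ be the filtrations $\ff$ and $\bG$ enlarged with $B'$. Nothing is changed up to time $s$. Under $\bP^0$, both $B$ and $B'$ are $\bar\bG$-Brownian motions, and \eqref{cox} and \eqref{imm} hold for $\bar\ff$ and $\bar\bG$.

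Let $\rho$ be the density process of $\bP^*$ and $J:=(\gamma-\gamma')\star M$, which vanishes on $[0,s]$. By \eqref{gibbs},
\begin{equation}\label{diff}
\ln\frac{\rho_T}{\rho'_T}=\varphi-\varphi'+J_T+\eta\;,\qquad\eta:=L'_T-L_T-\int_s^T\!\!\int_E\gamma'(\lambda-\lambda')\,m_u(de)du\;.
\end{equation}
We write $\psi=O(a)$ if $\bE^0[|\psi|^k|\G_s]\le C_ka^k$ for all $k\ge1$, with constants independent of $s$ and $t$.

\begin{Lemma}\label{est}
Let $u\in\{t,T\}$.
\begin{enumerate}[(i)]
\item $\eta$, $\ell'_u-\ell_u$ and $e^{\ell'_u-\ell_u}-1$ are $O(\sqrt\varepsilon)$, and $\bE^0[J_t^2|\G_s]\le C\varepsilon$.
\item Inequality \eqref{RH} holds for $\rho$ and for $\rho'$ in the filtration $\bar\bG$. In particular $\rho_u/\rho_s$, $\rho'_u/\rho_s$ and their inverses are $O(1)$.
\item $\rho$, $\rho'$, $\rho J$ and $\rho'J$ are $(\bP^0,\bar\bG)$-martingales.
\end{enumerate}
\end{Lemma}

\begin{proof}
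The Burkholder--Davis--Gundy and Gronwall inequalities give $\delta:=\sup|\Xi-\Xi'|=O(\sqrt\varepsilon)$. By {\bf (H3)}, the data and their primed versions differ by at most $C\delta$. Hence $\eta$ is the sum of two Brownian integrals of bounded processes over $[s,t]$, of $\int_t^T(\theta'-\theta)dB$, and of a term bounded by $C\delta$. Also $|\ell'_u-\ell_u|\le C(\delta\wedge1)(1+N((s,T]\times E))$. This proves the first part of (i), and the second holds because $\gamma$ is bounded.

For $\rho$, assertion (ii) is \eqref{RH}. By symmetry it holds for $\rho'$ under $e^{\ell'_T}d\bP^\perp$. It passes to $\bP^0$ by H\"older's inequality, since the increments of $\ell-\ell'$ have bounded conditional exponential moments.

Finally, $\rho$ and $\rho'$ are stochastic exponentials of integrals against $B$ and $B'$, so they are continuous local martingales, orthogonal to $J$. The suprema of $\rho$, $\rho'$ and $|J|$ have moments of all orders, which gives (iii).
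\end{proof}

\begin{Proposition}\label{phi}
We have $\bE\big[|\varphi-\varphi'|^{3/2}\big|\F_s\big]^{2/3}\le C\sqrt\varepsilon$.
\end{Proposition}

\begin{proof}
Put $\|\psi\|:=\bE^0[\rho_s|\psi|^{3/2}|\F_s]^{2/3}$. Since $\bE^0[\rho_s|\bar\F_T]=1$, the quantity to be bounded is $\|\varphi-\varphi'\|$. Consider the symmetrized entropy
$$
h:=\bE^0\Big[(\rho_T-\rho'_T)\ln\frac{\rho_T}{\rho'_T}\,\Big|\,\F_s\Big]<\infty\;.
$$

\noindent{\bf Step 1.} \textit{The entropy controls $\varphi-\varphi'$.} Let $w:=(\rho_T\wedge\rho'_T)/\rho_s$. The inequality $(x\wedge y)\ln^2(x/y)\le(x-y)\ln(x/y)$ and H\"older's inequality give
$$
\|\ln(\rho_T/\rho'_T)\|^{3/2}\le h^{3/4}\,\bE^0[\rho_sw^{-3}|\F_s]^{1/4}\le Ch^{3/4}\;.
$$
By \eqref{cox}, $\bE^0[\rho_sJ_T|\bar\F_T]=0$. So \eqref{diff} implies
$$
\varphi-\varphi'=\bE^0\big[\rho_s\big(\ln(\rho_T/\rho'_T)-\eta\big)\big|\bar\F_T\big]\;,
$$
and by Jensen's inequality
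\begin{equation}\label{one}
\|\varphi-\varphi'\|\le C(\sqrt h+\sqrt\varepsilon)\;.
\end{equation}

\noindent{\bf Step 2.} \textit{Bound on the entropy.} We insert \eqref{diff} in the definition of $h$. The term $J_T$ contributes $0$ by Lemma \ref{est} (iii). Since $(x-y)^2\le(x+y)(x-y)\ln(x/y)$, the term $\eta$ contributes at most
$$
\sqrt h\;\bE^0[(\rho_T+\rho'_T)\eta^2|\F_s]^{1/2}\le C\sqrt{h\varepsilon}\;.
$$
The constraint on the law of $B$ reads $\bE^0[\rho_T|\bar\F_T]=1$, and its primed version reads $\bE^0[\rho'_Te^{\ell'_T-\ell_T}|\bar\F_T]=1$. Hence $\varphi-\varphi'$ contributes
$$
\bE^0\big[\rho'_T\big(e^{\ell'_T-\ell_T}-1\big)(\varphi-\varphi')\big|\F_s\big]\le C\sqrt\varepsilon\,\|\varphi-\varphi'\|\;,
$$
by H\"older's inequality and Lemma \ref{est}. With \eqref{one} we obtain $h\le C(\sqrt{h\varepsilon}+\varepsilon)$. Thus $h\le C\varepsilon$, and \eqref{one} concludes the proof.
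\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Conditional relative entropies are non-negative, so
$$
\bE^0\Big[\frac{\rho'_T}{\rho'_t}\ln\frac{\rho_T}{\rho'_T}\Big|\bar\G_t\Big]\le\ln\frac{\rho_t}{\rho'_t}\le\bE^0\Big[\frac{\rho_T}{\rho_t}\ln\frac{\rho_T}{\rho'_T}\Big|\bar\G_t\Big]\;.
$$
We insert \eqref{diff} on both sides. By Lemma \ref{est} (iii), $J_T$ is replaced by $J_t$. By Lemma \ref{est} (ii) and H\"older's inequality,
$$
\Big|\ln\frac{\rho_t}{\rho'_t}\Big|\le|J_t|+C\,\bE^0\big[|\varphi-\varphi'+\eta|^{3/2}\big|\bar\G_t\big]^{2/3}\;.
$$
The variable $\varphi-\varphi'$ is $\bar\F_T$-measurable. By \eqref{imm}, Proposition \ref{phi} therefore holds with $\bE^0[\cdot|\G_s]$ in place of $\bE[\cdot|\F_s]$, and we get
\begin{equation}\label{two}
\bE^0\big[|\ln(\rho_t/\rho'_t)|^{3/2}\big|\G_s\big]^{2/3}\le C\sqrt\varepsilon\;.
\end{equation}

Set $\tilde\rho:=\rho'_te^{\ell'_t-\ell_t}$. Under $\bP^\perp$ the increment $B_t-B_s$ is independent of $(B',N)$. By Bayes' rule, $\bE^0[(B_t-B_s)\tilde\rho\,|\G_s]=0$. Using $|x-y|\le(x+y)|\ln(x/y)|$, we find
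\begin{align*}
\big|\bE^*[B_t-B_s|\G_s]\big|&=\Big|\bE^0\Big[(B_t-B_s)\frac{\rho_t-\tilde\rho}{\rho_s}\Big|\G_s\Big]\Big|\\
&\le\bE^0\Big[|B_t-B_s|\,\frac{\rho_t+\tilde\rho}{\rho_s}\Big(\Big|\ln\frac{\rho_t}{\rho'_t}\Big|+|\ell_t-\ell'_t|\Big)\Big|\G_s\Big]\le C(t-s)\;.
\end{align*}
The last step uses H\"older's inequality with exponents $6$, $6$ and $3/2$, together with \eqref{two} and Lemma \ref{est}. So $B_t-Ct$ and $-B_t-Ct$ are $(\bP^*,\bG)$-supermartingales, which means that $|\mu^*|\le C$.
\end{proof}

\begin{Remark}
Hypothesis {\bf (H3)} cannot be omitted. Take one change, $\lambda=1$, $T=3$ and
$$
\rho_T:=1+\tfrac12\big(\1_{\tau\le1}-\bP^0(\tau\le1)\big)\,\mathrm{sgn}(B_2-B_1)\;.
$$
By Lemma \ref{char} this defines a model, whose drift is unbounded near $t=2$. Let $\theta=0$ and $r_t=(1-\ln\rho_T)\1_{t>2}$. Then $\ln\rho_T+L_T=1$, and the proof of Theorem \ref{saddle} shows that this model is least favourable.
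\end{Remark}

\section{Primal problem and optimal strategy}\label{primal}

In this section $r$, $\theta$ and $\lambda$ do not depend on $B$. Then $N$ has the same law in every model, and is independent of $B$ under $\bP^0$. An investor who ignores the regime and takes the exposure $\sigma_t\pi_t=\bE^0[\theta_t]$ obtains in every model
$$
\underline V:=\int_0^T\Big(\bE^0[r_t]+\frac12\bE^0[\theta_t]^2\Big)dt\;,\qquad\text{while}\qquad V(\bP^0)=\underline V+\frac12\int_0^T\Var(\theta_t)\,dt\;.
$$

\begin{Theorem}\label{shrink}
Assume {\bf (H1)} and {\bf (H2)}, that $r$, $\theta$ and $\lambda$ do not depend on $B$, and that each $\theta_t$ takes its values in an interval of length $\Delta$.
\begin{enumerate}[(i)]
\item $\underline V\le V(\bP^*)\le\underline V+\Delta^4T^2/64$. Moreover $V(\bP^*)<V(\bP^0)$, unless $\Var(\theta_t)=0$ for a.e.\ $t$.
\item $\bE^*[(\mu_t^*)^2|\F_t]\le\Delta^2/4$ for a.e.\ $t$.
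\item Suppose that there is one change, and that $(r,\theta)$ equals a deterministic function $(r^0,\theta^0)$ of time up to $\tau$ and another one $(r^1,\theta^1)$ after $\tau$. Then there is an $\ff$-predictable process $k$ with values in $[0,1]$ such that
$$
\sigma_t\pi_t^*=(1-k_t)\,\theta_t+k_t\,\bE^*[\theta_t|\F_t]\;.
$$
In particular $|\mu^*_t|\le|\theta_t^1-\theta_t^0|$, whatever the horizon and the intensity.
\end{enumerate}
\end{Theorem}

\begin{proof}
We use the following observation twice. On some filtered space, let $N$ have intensity $\lambda m$, let $W$ be a Brownian motion, and let $\widehat B=W+\int\widehat\mu_tdt$ with $\bE\int_0^T\widehat\mu_t^2dt<\infty$. Suppose that $\widehat B$ has the Wiener law, and is a function of a variable whose joint law with $N$ is absolutely continuous with respect to the product of the marginals. Then the law of $(\widehat B,N)$ belongs to $\cP$. Since a larger filtration can only increase the value,
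\begin{equation}\label{compet}
V(\bP^*)\le\bE\int_0^T\Big(r_t+\frac12(\theta_t+\widehat\mu_t)^2\Big)dt\;.
\end{equation}

(i) The lower bound is clear. Take $W$ independent of $N$, and set $O:=W-\int\theta_tdt$ and $\widehat\theta_t:=\bE[\theta_t|O_u,u\le t]$. The innovation $\widehat B:=O+\int\widehat\theta_tdt$ has the Wiener law, so \eqref{compet} applies with $\widehat\mu=\widehat\theta-\theta$ and gives
$$
V(\bP^*)\le\underline V+\frac12\int_0^T\Var(\widehat\theta_t)\,dt\;.
$$
Compare the law of $O$ given $N$ with the law of $W-\int\bE[\theta_u]du$. This shows that the mutual information $I_t$ between $N$ and $(O_u)_{u\le t}$ is at most $\frac12\int_0^t\Var(\theta_u)du\le\Delta^2t/8$. By Pinsker's inequality, $\Var(\widehat\theta_t)\le\Delta^2I_t/2\le\Delta^4t/16$, and the upper bound follows.

If $V(\bP^*)=V(\bP^0)$, then $\bP^*=\bP^0$ and $L_T=\varphi+\gamma\star M_T$. In the martingale representation of $L_T$ the Brownian integrand is $\theta$, whereas for the right side it is $\ff$-predictable. Since $\theta_t$ is independent of $B$, it is constant for a.e.\ $t$.

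(ii) Under $\bP^*$, add an independent Brownian motion $\widetilde B$. For an $\ff$-predictable set $A$ and $a\in(0,1)$, put
$$
c:=1-a\1_A\;,\qquad\widehat B:=\int c\,dB+\int\sqrt{1-c^2}\,d\widetilde B\;.
$$
By L\'evy's theorem $\widehat B$ has the Wiener law, so \eqref{compet} applies with $\widehat\mu=c\mu^*$. Comparing with \eqref{value} and letting $a\downarrow0$, we get $\bE^*\int\1_A\mu^*(\theta+\mu^*)dt\le0$. We also have $\bE^*[\mu_t^*|\F_t]=0$, because $B$ is an $\ff$-martingale. With $\bar\theta_t:=\theta_t-\bE^*[\theta_t|\F_t]$ this yields, for a.e.\ $t$,
\begin{equation}\label{ball}
\bE^*[(\mu_t^*)^2|\F_t]\le-\bE^*[\mu_t^*\bar\theta_t|\F_t]\;.
\end{equation}
Assertion (ii) follows by the Cauchy--Schwarz inequality.

(iii) Up to $\tau$, the process $\mu^*$ agrees with an $\ff$-predictable process, as does every $\bG$-predictable process. Let $L^1$ be given by \eqref{L} with $(r^1,\theta^1)$. By \eqref{gibbs}, after $\tau$ the density $\rho_t$ is a $\G_\tau$-measurable multiple of $\bE[e^{\varphi-L^1_T}|\F_t]$. So $\mu^*$ agrees with an $\ff$-predictable process after $\tau$ as well. Given $\F_t$, both $\mu^*_t$ and $\bar\theta_t$ are therefore centred functions of $\1_{\tau<t}$. If $\theta^0_t=\theta^1_t$, then $\mu^*_t=0$ by \eqref{ball}. Otherwise $\mu_t^*=-k_t\bar\theta_t$, and \eqref{ball} reads $k_t^2\le k_t$.
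\end{proof}

\section{Power utility}\label{powersec}

We now take $U(x)=x^p/p$, with $p<1$ and $p\ne0$, and $q:=p/(p-1)$. There is one change, and the coefficients are deterministic in each regime, as in Theorem \ref{shrink} (iii). We write $L^i$ for the process \eqref{L} of regime $i$, and $\xi^i:=e^{-L^i}$.

\subsection{Known intensity}

\begin{Proposition}\label{nopower}
Let $p\in(0,1)$. Assume that $\nu$, $\sigma$, $\lambda$, $r^0$ and $r^1$ are constants with $r^0\ne r^1$, $r^1\ne\nu$ and $r^0\wedge r^1>\nu-(1-p)\sigma^2$. Then no model with bounded drift minimizes $\sup_\pi\bE^\bP[U(X_T^\pi)]$ over $\cP$.
\end{Proposition}

\begin{proof}
Suppose that $\bP$ is such a minimizer, with density $\rho_T$. As its drift is bounded, $\rho_T>0$, the value is finite, and an optimal wealth $X>0$ exists \cite{KS}.\\

\noindent{\bf Step 1.} \textit{First order condition in the model.} Let $\zeta$ be such that $|\zeta|\le C\rho_T$ and $\rho_T+a\zeta$ is the density of a model for all small $|a|$. Let $X^a$ be $a^2$-optimal in that model. Minimality of $\bP$ gives $a\,\bE^0[\zeta U(X^a_T)]\ge-a^2$. As $a\to0$, the family $X^a$ is maximizing under $\bP$. Hence $X_T^a\to X_T$ in probability by strict concavity, and $(X^a_T)^p\to X_T^p$ in $L^1(\bP)$ by Scheff\'e's lemma. Using both signs of $a$, we get $\bE^0[\zeta X_T^p]=0$.

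Fix $t<T$. On $\{\tau\le t\}$ write $X_T^p=g(u,w)$, where $u$ is the value of $\tau$ and $w$ the path of $B-B_t$ after $t$. The dependence on the path up to $t$ is omitted. These three variables are independent under $\bP^0$. Put
$$
G:=g(u,w)+g(u',w')-g(u,w')-g(u',w)\;,
$$
and let $S_n$ be the set where $\rho_T\ge1/n$ and $g\le n$ at these four points. Define $\zeta$, on $\{\tau\le t\}$, by integrating $G\1_{S_n}$ over $u'\le t$ and $w'$, and set $\zeta=0$ elsewhere. Then $|\zeta|\le2n^2\rho_T$. By antisymmetry, $\bE^0[\zeta|\F_T]=\bE^0[\zeta|\G_t]=0$. The martingale of $\zeta$ vanishes up to $t$ and on $\{\tau>t\}$, so it is continuous. By Lemma \ref{char} the preceding paragraph applies, and
$$
0=\bE^0[\zeta X_T^p]=\frac14\int G^2\1_{S_n}\;.
$$
Thus $g(u,w)-g(u',w)$ does not depend on $w$, almost everywhere.\\

\noindent{\bf Step 2.} \textit{The terminal wealth does not depend on the date.} On $\{\tau\le t\}$ the market is complete after $t$. With $\xi:=\xi_T^1/\xi_t^1$, optimality of $X$ gives on this set
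\begin{equation}\label{complete}
\rho_TX_T^{p-1}=y\,\xi\;,\qquad X_t=\bE^0[\xi X_T|\G_t]\;,
\end{equation}
where $y>0$ is $\G_t$-measurable. Suppose that $g(u,w)-g(u',w)$ is not a.e.\ zero. Since $g\ge0$, there are $\delta>0$ and a non-null event $A\in\G_t$, contained in $\{\tau\le t\}$, on which $X_T\ge\delta$. Then
$$
1=\bE^0[\rho_T|\F_T]\ge\delta^{1-p}\,\xi\,\bE^0[y\1_A|\F_t]\;.
$$
This is impossible, because $\xi$ is independent of $\F_t$, and is unbounded as $r^1\ne\nu$. Since $t$ is arbitrary, $X_T$ agrees on $\{\tau<T\}$ with an $\F_T$-measurable variable.\\

\noindent{\bf Step 3.} \textit{Contradiction.} By \eqref{complete}, after $\tau$ the wealth agrees with an $\ff$-adapted process $X^1$, self-financing for the rate $r^1$. Before $\tau$ it agrees with an $\ff$-adapted process $X^0$, self-financing for $r^0$. The wealth is continuous at $\tau$, which under $\bP^0$ is independent of $B$ and has a positive density. So $X^0=X^1$. The Brownian parts show that the two proportions are the same process $\pi$, and the drifts show that $(r^0-r^1)(1-\pi)=0$. Hence $X=S/S_0$.

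However, a constant proportion $\pi<1$ earns, path by path, at least what it earns at the rate $r:=r^0\wedge r^1$. In any model its expected utility is thus at least
$$
\frac1p\exp\Big(pT\Big(r+\pi(\nu-r)-\frac12(1-p)\sigma^2\pi^2\Big)\Big)\;.
$$
At $\pi=1$ this is the expected utility of the stock, and the derivative there is negative by assumption. So $X$ is not optimal.
\end{proof}

\subsection{Unknown intensity}

In this subsection a \emph{random time} is any law of a pair $(B,\tau)$ in which $B$ has the Wiener law and $\tau\in[0,T]$. The value $T$ stands for no change. Neither an intensity nor a density is assumed. If $X^0$ and $X^1$ are positive $\ff$-adapted wealths of the two regimes, the investor can hold the first until $\tau$ and then exchange it for the second. The result $X^0_\tau X^1_T/X^1_\tau$ makes sense for every random time, even if $B$ is not a $\bG$-semimartingale.

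\begin{Theorem}\label{power}
Let $p<1$, $p\ne0$, and let $r^0$, $r^1$, $\theta^0$, $\theta^1$ be bounded deterministic functions of time. There are $\ff$-adapted wealths $X^0$ and $X^1$ with $X^0_0=1$, and a random time $\widehat\bP$, such that, with $Y:=X_T^1$,
\begin{enumerate}[(i)]
\item $X^0_\tau X^1_T/X^1_\tau\ge Y$ for every random time;
\item under $\widehat\bP$, $B$ is a $\bG$-semimartingale with bounded drift;
\item under $\widehat\bP$, no $\bG$-predictable strategy has expected utility larger than $\bE[U(Y)]$.
\end{enumerate}
\end{Theorem}

\begin{proof}
{\bf Step 1.} \textit{Dual problem.} Let $\kappa:=\xi^0/\xi^1$, and let $\mathcal C$ be the set of $\ff$-adapted distribution functions $A$ on $[0,T]$. It is convex and weakly compact in $L^2([0,T]\times\Omega)$. Set
$$
Z^A:=\xi^1_T\int_{[0,T]}\kappa_u\,dA_u=\xi_T^1\Big(\kappa_T-\int_0^TA_u\,d\kappa_u\Big)\;.
$$
These variables lie between $\xi_T^1\min\kappa$ and $\xi_T^1\max\kappa$, which have moments of all real orders. We maximize $\bE[(Z^A)^q]/q$, which is strictly concave in $Z^A$.

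Let $A^n$ be the maximizer, constructed in Step 3, among the elements of $\mathcal C$ carried by the dates $t_j:=jT2^{-n}$. Since $\kappa$ is continuous, moving mass to the next date shows that $(A^n)$ is a maximizing sequence. Along a subsequence it converges weakly to some $A\in\mathcal C$. For a $C^1$ function $\psi$, integration by parts shows that $A\mapsto\int\psi\kappa\,dA$ is affine and continuous from $\mathcal C$ to $L^2$, hence weakly continuous. By strict concavity $(Z^{A^n})$ is Cauchy in probability. So it converges to $Z:=Z^A$, and $A$ is a maximizer.

Let $\bP^n$ and $\widehat\bP$ be the random times whose conditional laws given $\F_T$ are $\xi_T^1\kappa_udA^n_u/Z^{A^n}$ and $\xi_T^1\kappa_udA_u/Z$. The convergences above imply that $\bP^n\to\widehat\bP$ weakly.\\

\noindent{\bf Step 2.} \textit{Saddle point.} Put $Y:=Z^{q-1}/\bE[Z^q]$ and $X^1_t:=\bE[\xi^1_TY|\F_t]/\xi_t^1$. For an $\ff$-stopping time $\varsigma\le T$, the first order condition in the direction of $\1_{[\varsigma,T]}$ gives
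$$
\bE[\xi^0_\varsigma X^1_\varsigma]=\bE[Y\xi_T^1\kappa_\varsigma]\le\bE[YZ]=1\;.
$$
The Doob--Meyer decomposition of the Snell envelope of $\xi^0X^1$ therefore provides a martingale $\xi^0X^0\ge\xi^0X^1$ with $X_0^0=1$. Then $X^0$ is a wealth of regime $0$, and (i) holds.

The random time with conditional law $dA$ is immersed, and under it $\xi^1_t\kappa_{t\wedge\tau}X_t$ is a supermartingale for every wealth $X$. The density of $\widehat\bP$ with respect to this law is $\xi_T^1\kappa_\tau/Z>0$. Hence $\widehat\bE[ZX_T]\le1=\bE[ZY]$. Since $U'(Y)$ is a constant multiple of $Z$, concavity gives (iii).\\

\noindent{\bf Step 3.} \textit{The drift of $\bP^n$.} For $A$ carried by the dates $t_j$, consider the amounts
$$
x^0_t:=\xi^0_t(1-A_t)\;,\qquad x_t^1:=\xi^1_t\int_{[0,t]}\kappa_u\,dA_u\;.
$$
Between two dates they are multiplied by the returns of $\xi^0$ and $\xi^1$, which are independent of the past. At each date, part of $x^0$ may be transferred to $x^1$, and the final total is $Z^A$. The value functions of this finite dynamic programme are concave and homogeneous of degree $q$. So there are constants $\beta_j\in[0,1]$, with $\beta_j=1$ at time $T$, such that it is optimal to raise the share $a:=x^1/(x^0+x^1)$ to $a\vee\beta_j$ at $t_j$. This rule defines $A^n$.

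Fix $t\in[t_j,t_{j+1})$. Let $z(x^0,x^1)$ be the final total obtained from $(x^0,x^1)$ at time $t$, divided by $\xi_T^1/\xi_t^1$. This random function is independent of $\F_t$, continuous, homogeneous and piecewise linear. Let $k_-\le1\le k_+$ be the minimum and the maximum of $\kappa_u/\kappa_t$ on $[t,T]$. Then
\begin{equation}\label{z}
k_-x^0\le z-x^1\le k_+x^0\;,\qquad k_-\le\partial z/\partial x^0\le k_+\;.
\end{equation}
The first inequalities hold because $(z-x^1)/x^0$ is an average of the ratios $\kappa_u/\kappa_t$. For the second, let $t_i$ be the first date after $t$ at which the share is at most $\beta_i$. Then $z=(x^0\kappa_{t_i}/\kappa_t+x^1)\,z_i$, where $z_i$ is an average of the ratios $\kappa_u/\kappa_{t_i}$, $u\ge t_i$, which depends on $(x^0,x^1)$ only through $i$.

On $[t_j,t_{j+1})$ the martingale $\Pi_t:=\bP^n(\tau\le t_j|\F_t)$ equals $g_t(y_t)$, where $y:=\ln(x^1/x^0)$ and $g_t(y):=\bE[x^1/z(x^0,x^1)]$. If $a\in\{0,1\}$, it is constant. Otherwise \eqref{z} gives
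$$
0\le g'_t\le a(1-a)\,\bE[k_+/k_-^2]\;,\quad g_t\ge a\,\bE[1/k_+]\;,\quad1-g_t\ge(1-a)\,\bE[k_-/k_+]\;.
$$
On this interval $y$ has independent Gaussian increments, so $d\Pi_t=\zeta_tdB_t$ with $\zeta_t=g'_t(y_t)(\theta^0_t-\theta_t^1)$. Thus $|\zeta_t|\le C\min(\Pi_t,1-\Pi_t)$, where $C$ does not depend on $n$. For $i\le j$, the probability $\bP^n(\tau=t_i|\F_t)$ is an $\F_{t_j}$-measurable multiple of $\Pi_t$. By Girsanov's theorem, the $\bG$-drift of $B$ on the interval is $\zeta/\Pi$ on $\{\tau\le t_j\}$ and $-\zeta/(1-\Pi)$ on $\{\tau>t_j\}$. It is bounded by $C$.\\

\noindent{\bf Step 4.} \textit{Passage to the limit.} Let $s<t$, and let $\psi\ge0$ be a bounded continuous function of $(B_{\cdot\wedge s},\tau\wedge s)$. By Step 3,
$$
|\bE^n[\psi\,(B_t-B_s)]|\le C(t-s)\,\bE^n[\psi]\;.
$$
The law of $B$ is fixed, so this inequality passes to $\widehat\bP$. It follows that $\pm B_t-Ct$ are supermartingales in the filtration generated by $B$ and $\tau\wedge\cdot$, and so in its right-continuous version $\bG$. This proves (ii).
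\end{proof}

\begin{Remark}
Anticipation does lower the guarantee. Take $\nu$, $\sigma$, $r^0$ and $r^1$ constant, and let $\pi^i$ be Merton's proportion at the rate $r^i$. Against immersed times, using $\pi^i$ in regime $i$ guarantees the smaller of the two Merton values, which corresponds to $\tau=0$ or $\tau=T$. The Merton payoff of regime $i$ costs $\exp((r^i-r^{1-i})(1-\pi^i)T)$ in the other regime. If $1$ lies strictly between $\pi^0$ and $\pi^1$, both costs exceed $1$, and neither date satisfies the first order condition of Step 2. Then $\bE[U(Y)]$ is strictly smaller than both Merton values, and $\widehat\bP$ is not immersed.
\end{Remark}

\section{Conclusion}

We have determined what a logarithmic investor can guarantee when the intensity of the changes of regime is known and immersion is not. One strategy has the same expected utility in all models, and it is optimal in the unique least favourable model. For Lipschitz data this model has a bounded information drift, so the restriction to bounded drifts considered in \cite{IJLN} does not change the worst case. For power utility a least favourable time with bounded drift exists when the intensity is unknown, for one change and deterministic coefficients in each regime, and need not exist when the intensity is known.

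We have not treated intermediate consumption, and we do not characterize all random times with bounded drift. The description of the worst case for power utility with a known intensity also remains open.

\end{document}
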